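\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\O}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\car}{car}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\triangleleft$}}{\end{proof}}

\title{Solving 4-Block Integer Linear Programs with\\ Large Local Coefficients Using Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the tractability of 4-block integer linear programming to programs with exponentially large coefficients in their diagonal blocks. The algorithm of Lassota and Ligthart (2026) needs these coefficients to be bounded by a parameter. So do the later fixed-parameter algorithms of Jansen, Ohnesorge, and Wambsganz and of Kouteck\'y, Lassota, and Ligthart. We let the columns of each of the $n$ bricks be columns with entries bounded by $\Delta$, multiplied by a binary-encoded \emph{scale} that depends on the brick. Join two scales greater than $1$ if neither divides the other, and let $w$ be the size of the largest component of this graph. For $k\times k$ blocks and $L$-bit numbers, our algorithm runs in time $f(k,\Delta,w)\cdot(n\Gamma)^{\O(wk)}\cdot(nL)^{\O(1)}$, where $\Gamma$ bounds the entries of those global columns that are not divisible by all scales. The programs with linear objectives covered by the earlier algorithms form the case $w=0$. Already $w=1$ allows any number of harmonic scales, and includes the mixing set with divisible capacities and the sequential knapsack problem.

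We show that bounded $w$ is the exact boundary: for every hereditary class of graphs with unbounded components, the problem is NP-hard with a single global variable. We also show that the case $w=1$ is W[1]-hard, even without global constraints or without global variables. The main technical step is that, on each of polynomially many regions, all small perturbations of an $n$-fold value function are affine with a common slope. This gives a dynamic program over the digits of the global variables whose table entries are affine functions.
\end{abstract}

\section{Introduction}

An integer linear program (ILP) has \emph{4-block} structure if deleting a few global variables and a few global constraints splits it into many small independent programs, called \emph{bricks}. We ask how large the coefficients of such a program can be while it remains solvable in polynomial time. We consider constraint matrices
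\[
 Q=\begin{pmatrix}
 A&a_1B_1&\cdots&a_nB_n\\
 C_1&a_1D_1&&\\
 \vdots&&\ddots&\\
 C_n&&&a_nD_n
 \end{pmatrix},
\]
where $A\in\Z^{m\times s}$, $B_i\in\Z^{m\times t}$, $C_i\in\Z^{d\times s}$, $D_i\in\Z^{d\times t}$, and the \emph{scales} $a_1,\dots,a_n$ are positive integers given in binary. With $[n]=\{1,\dots,n\}$, the \emph{scaled 4-block ILP} problem is
\begin{equation}\tag{S}\label{ilp:S}
\begin{aligned}
 \min\bigl\{c_0^\top x_0+\dots+c_n^\top x_n\bigm|{}& Ax_0+a_1B_1x_1+\dots+a_nB_nx_n\le b_0,\\
 &C_ix_0+a_iD_ix_i\le b_i\ \ \forall i\in[n],\\
 &(x_0,\dots,x_n)\in\Z_{\ge0}^{s+nt}\bigr\}.
\end{aligned}
\end{equation}
All data are integral. Equations and free variables can be expressed by doubling the block dimensions. The number $\Delta\ge1$ bounds the absolute values of the entries of the $B_i$ and $D_i$, but not the scales, and $L$ is the largest encoding length of a number in the input. An instance is \emph{ordinary} if all scales equal $1$. As in~\cite{LL}, the notation $\O_x(\cdot)$ hides a factor that depends only on the parameters $x$.

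Hemmecke, K\"oppe, and Weismantel~\cite{HKW} showed that ordinary 4-block ILPs with fixed blocks are solvable in polynomial time. Chen et al.~\cite{CKXS} and Oertel, Paat, and Weismantel~\cite{OPW} brought the exponent of $n$ down to a quadratic function of the block dimensions. Large entries outside the diagonal were first admitted for $n$-fold ILPs ($s=0$) and 2-stage stochastic ILPs ($m=0$)~\cite{CKLPP,ER26}. The main theorem of Lassota and Ligthart~\cite{LL} admits them in 4-block ILPs. It gives a running time of $\O_{dst\Delta}(n^{s+\O(1)}\cdot m\cdot L^{\O(1)})$ when $B_1=\dots=B_n=B$, and it requires only the entries of the $D_i$ to be bounded by $\Delta$.

Building on work of Ligthart~\cite{Lig}, Jansen, Ohnesorge, and Wambsganz~\cite{JOW} and Kouteck\'y, Lassota, and Ligthart~\cite{KLL} then proved that ordinary 4-block ILP is fixed-parameter tractable (FPT), for arbitrary $A$ and $C_i$ and even for separable convex objectives. This covers the setting of~\cite{LL}, since taking $x_1+\dots+x_n$ as $t$ further global variables moves $B$ into the global columns; see~\cite[Proposition~9]{KLL}.

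All of these algorithms treat the largest entry of the diagonal blocks as a parameter. Applied to~\eqref{ilp:S}, they have a parameter that is exponential in $L$. Some restriction on these entries is needed, as the problem is otherwise NP-hard for constant block dimensions~\cite{CCZ,DEGKO}.

Yet several classical problems are 4-block ILPs with large local entries, and they become easy when these entries are \emph{harmonic}, meaning that of any two, one divides the other. Optimizing over the mixing set $x_0+a_ix_i\ge b_i$, $i\in[n]$, is NP-hard in general~\cite{ER09} and polynomial for harmonic $a_i$~\cite{CDW,CZ,ZF}. Deppert, Jansen, and Klein~\cite{DJK} prove the same two facts for finding the smallest $x_0$ that satisfies two-sided constraints of this form, a problem they call fuzzy simultaneous congruences. The bounded knapsack problem with harmonic weights, or sequential knapsack problem, is also polynomial~\cite{HO,PW}. Each of these problems has one variable per brick and either one global variable or one global constraint. To our knowledge, no such result was known for general blocks.

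\subsection{Contributions}

We replace the bound on the size of the local coefficients by a condition on their divisibility. The \emph{conflict graph} of~\eqref{ilp:S} has a vertex for each distinct scale greater than $1$, and two scales are adjacent if neither divides the other. The \emph{width} $w$ is the largest number of vertices in a connected component, or $0$ if there is no vertex. Let $a=\lcm(a_1,\dots,a_n)$. One of the $s$ global columns of $Q$ is \emph{aligned} if all its entries are multiples of $a$. Aligned columns may have entries of any size. Let $\Gamma$ be the largest absolute value of an entry in the other global columns, or $1$ if there are none.

\begin{theorem}\label{thm:main}
A scaled 4-block ILP of width $w$ can be solved in time
\[
 \O_{dmst\Delta w}\bigl((n\Gamma)^{\O(w(s+m))}\cdot(nL)^{\O(1)}\bigr).
\]
\end{theorem}

For $w=0$ the instance is ordinary and every global column is aligned. This case contains the programs of~\cite{LL}. It is the theorem of~\cite{JOW,KLL} for linear objectives, which we use as a subroutine and do not speed up. The new content is the case $w\ge1$, where neither the size of the scales nor the number of distinct scales is restricted. Harmonic scales have $w\le1$. Hence the three problems above remain polynomial with any fixed number of global variables and constraints, with general bricks, and with any linear objective, provided they keep the form~\eqref{ilp:S} with fixed $d,t,\Delta$ and polynomially bounded $\Gamma$.

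No weaker hereditary condition on the conflict graph suffices.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a class of graphs that is closed under taking induced subgraphs, and consider the scaled 4-block ILPs whose conflict graph is in $\mathcal G$.
\begin{enumerate}
 \item[(a)] If the components of the graphs in $\mathcal G$ have bounded size, these ILPs can be solved in polynomial time for fixed $d,m,s,t,\Delta$ and unary $\Gamma$.
 \item[(b)] Otherwise, deciding their feasibility is NP-hard, even for $m=0$, $d=2$, and $s=t=\Delta=\Gamma=1$.
\end{enumerate}
\end{theorem}

In contrast to the ordinary case, the exponent in Theorem~\ref{thm:main} has to grow with $s$ and with $m$.

\begin{theorem}\label{thm:clique}
The $k$-clique problem reduces in polynomial time to scaled 4-block ILP in which all scales are powers of two, $d,t\le2$, and $\Gamma=1$, in each of the following two cases:
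\begin{enumerate}
 \item[(a)] $s=k$, $m=0$, and $\Delta=1$;
 \item[(b)] $s=0$, $m=4k$, and $\Delta\le2k$.
\end{enumerate}
\end{theorem}

So the case $w=1$ is W[1]-hard, and an exponent of $o(s+m)$ would give an exponent of $o(k)$ for $k$-clique. We also show that the problem becomes NP-hard if $\Gamma$ is given in binary or if one brick may use two scales.

Our algorithm takes from~\cite{LL} the idea of obtaining affine behavior by fixing a residue class and a face of a hyperplane arrangement. The use of residue classes comes from~\cite{CKLPP,ER26}. The idea cannot be applied to~\eqref{ilp:S} directly, because the modulus would have to be a multiple of $a$. We apply it once for each digit of the global variables, with a modulus that does not depend on the scales. Mixed-radix expansions of a single global variable appear in~\cite{CDW}, and tracking carries is familiar from automata for linear inequalities~\cite{BC}.

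Section~\ref{sec:prelim} collects the tools that we use. Section~\ref{sec:algorithm} derives Theorem~\ref{thm:main} from a lemma on $n$-fold value functions, which is proved in Section~\ref{sec:slopes}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Floors, remainders, and inequalities of vectors are taken coordinatewise, $\one$ is the all-ones vector, and a minimum over the empty set is $\infty$.

A finite set of hyperplanes partitions $\R^k$ into \emph{faces}. Two points belong to the same face if, for each hyperplane, they both lie on it or both lie strictly on the same side of it. Equations with a zero normal vector do not affect this partition. A set of $\nu\ge1$ rational hyperplanes has $\O_k(\nu^k)$ faces, and these can be listed in time $\O_k(\nu^k)$ times a polynomial in the encoding length~\cite{Ede}.

A \emph{region} is a set $(v+M\Z^k)\cap P$, where $v\in\Z^k$, $M$ is a positive integer, and $P$ is defined by finitely many weak or strict rational linear inequalities. We can clear denominators and tighten strict inequalities by one. Membership in a region is therefore expressed by weak linear inequalities with $k$ auxiliary integer variables. In particular, Kannan's algorithm~\cite{Kan} finds a point of a region, or minimizes an affine function over it, in time $\O_k(1)$ times a polynomial in the encoding length.

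We solve ordinary instances with the following result.

\begin{theorem}[{\cite[Theorem~1.1]{JOW}; see also \cite[Theorem~2]{KLL}}]\label{thm:fpt}
Consider an ordinary 4-block ILP $I$ with equality constraints and finite or infinite bounds on the variables. Suppose that all blocks have at most $k$ rows and columns, and that the entries of the $B_i$ and $D_i$ are at most $\Delta$ in absolute value. Then $I$ can be solved in time $\O_{k\Delta}(|I|^{\O(1)})$, where $|I|$ is its encoding length. The entries of $A$ and the $C_i$ are arbitrary.
\end{theorem}

Slack variables extend this to inequalities. Any number of constraints on the global variables alone can be included too, by making each of them a brick.

An \emph{$n$-fold matrix} is a matrix $Q$ with $s=0$ and all scales equal to $1$. A \emph{circuit} of an integer matrix is a nonzero integer kernel vector with inclusion-minimal support and coprime entries. If the matrix has $N$ columns, every real kernel vector $z$ is a positive combination of at most $N$ circuits $g$ that \emph{conform} to $z$, in the sense that $g_l\ne0$ implies $g_lz_l>0$~\cite{Roc}. Circuits belong to the Graver basis, so the Graver bound of Eisenbrand, Hunkenschr\"oder, and Klein applies to them.

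\begin{lemma}[\cite{EHK}]\label{lem:circuits}
There is a computable positive integer $\gamma=\gamma(d,m,\Delta)$ such that $\|g\|_1\le\gamma$ for every circuit $g$ of an $n$-fold matrix with $m$ global rows, at most $d$ rows per brick, and entries bounded by $\Delta$ in absolute value.
\end{lemma}

The width enters through a standard property of partial orders.

\begin{lemma}\label{lem:layers}
The components of the conflict graph can be ordered so that each scale divides all scales in later components.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be distinct components and let $\sigma\in S'$. Each element of $S$ is a divisor or a multiple of $\sigma$. A divisor of $\sigma$ is not adjacent to a multiple of $\sigma$, so by connectivity only one of the two kinds occurs in $S$. The same holds with $S$ and $S'$ exchanged. Hence divisibility has the same direction for all pairs in $S\times S'$, and we can order the components by their smallest elements.
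\end{proof}

\section{Algorithm}\label{sec:algorithm}

This section proves Theorem~\ref{thm:main}. We first give an outline. The algorithm is a dynamic program that adds the bricks in the order of Lemma~\ref{lem:layers}. After each step there is a number $q$ that is a multiple of all scales processed so far and divides all remaining ones. Write the global variables as $qH+r$ with $0\le r<q\one$. The remaining bricks depend on $r$ only through the way their right-hand sides are rounded to multiples of $q$, and only polynomially many roundings occur. These bricks contribute some vector $qY$ to the global constraints.

The difficulty is that the processed bricks are not finished. Their optimal cost still depends on $H$ and $Y$, which have exponentially many possible values. If we fix $r$ and the remainders of the processed bricks modulo $q$, this cost is the value of an ordinary $n$-fold ILP whose right-hand side is affine in $(H,Y)$. There are exponentially many choices of remainders, but they shift this right-hand side only slightly. The next lemma provides regions on which all the shifted value functions are affine \emph{with the same slope}. Their minimum is then affine as well, so one evaluation per region determines it.

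\begin{lemma}\label{lem:slopes}
Let $W$ be an $n$-fold matrix such that $z=0$ is the only nonnegative solution of $Wz\le0$. Let $c\in\Z^{nt}$ and
\[
 \varphi(v)=\min\{c^\top z\mid Wz\le v,\ z\in\Z_{\ge0}^{nt}\}.
\]
Let $\beta\colon\R^k\to\R^{m+nd}$ be an affine map with integral coefficients, and let $\rho$ be a positive integer. One can compute $\O_{dkmt\Delta}(n^{m+3k}\rho^k)$ regions $\Omega\subseteq\Z^k$, each with a slope $\xi_\Omega\in\Q^k$, such that the following holds for every $e\in\{0,\dots,\rho\}^{m+nd}$.
\begin{enumerate}
 \item[(i)] Every $p\in\Z^k$ with $\varphi(\beta(p)-e)<\infty$ lies in one of the regions.
 \item[(ii)] If $p,p'\in\Omega$, then $\varphi(\beta(p')-e)=\varphi(\beta(p)-e)+\xi_\Omega^\top(p'-p)$, where both sides may be $\infty$.
\end{enumerate}
The running time is $\O_{dkmt\Delta}(n^{m+3k}\rho^k)$ times a polynomial in $\rho$ and the input length. Each region and slope has encoding length $\O_{dkmt\Delta}(1)$ times such a polynomial.
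\end{lemma}

The regions may overlap. We prove the lemma in Section~\ref{sec:slopes}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $w=0$ we apply Theorem~\ref{thm:fpt}, so let $w\ge1$. In this proof, $\O_*$ stands for $\O_{dmst\Delta w}$, and an object is \emph{short} if its encoding length is $\O_*((nL)^{\O(1)})$.

We begin with two normalizations. First, we test by linear programming whether the recession cone of the relaxation contains a direction of negative cost. If it does, the ILP is infeasible or unbounded, and we tell which by solving it with the zero objective. We may thus assume that the ILP is not unbounded. If it is feasible, it then has an optimal solution of polynomial encoding length~\cite[Section~17.1]{Sch}. We can therefore add the constraints $a_ix_i\le U\one$ to every brick, for a suitable short number $U$. This increases $d$ by $t$.

Second, we move the scales into the domains of the variables. Put $u_i=a_ix_i$ for $i\in[n]$. Let $u_0$ arise from $x_0$ by multiplying the aligned coordinates by $a$, and divide the aligned columns by $a$. Multiply the objective by $a$, so that it has integral coefficients in the new variables. We keep the names $A$, $C_i$, $c_i$ for the new data. Let $G$ be the matrix obtained by stacking $A,C_1,\dots,C_n$, and let $b=(b_0,\dots,b_n)$. For a positive integer $q$, define
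\[
 R_q=\{r\in\{0,\dots,q-1\}^s: r_l=0\text{ for all aligned coordinates }l\}.
\]
The problem is now to minimize $\sum_{i=0}^nc_i^\top u_i$ subject to
\[
 u_0\in a\Z_{\ge0}^s+R_a,\qquad Au_0+\sum_{i\in[n]}B_iu_i\le b_0,
\]
and, for all $i\in[n]$,
\begin{equation}\label{eq:brick}
 C_iu_0+D_iu_i\le b_i,\qquad u_i\in a_i\Z_{\ge0}^t.
\end{equation}

The \emph{carry} of $r\in R_q$ is the vector $\car_q(r)=\lfloor(b-Gr)/q\rfloor$, which we split into blocks in the same way as $b$. Let $\mathcal K_q=\{\car_q(r):r\in R_q\}$. For every positive integer $\alpha$, the map $(\delta,r)\mapsto q\delta+r$ is a bijection from $R_\alpha\times R_q$ to $R_{\alpha q}$. Since $\lfloor\lfloor y\rfloor/\alpha\rfloor=\lfloor y/\alpha\rfloor$, we have
\begin{equation}\label{eq:carry}
 \car_{\alpha q}(q\delta+r)=\bigl\lfloor(\car_q(r)-G\delta)/\alpha\bigr\rfloor.
\end{equation}

\begin{claim}\label{cl:carries}
For $q\le a$, the set $\mathcal K_q$ has $\O_*((n\Gamma)^s)$ elements and can be computed in time $\O_*((n\Gamma)^{s+\O(1)}L^{\O(1)})$.
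\end{claim}

\begin{claimproof}
A vector $r\in R_q$ vanishes on the aligned coordinates. Hence, for each row $l$, the number $(b-Gr)_l/q$ stays in a known interval of length $2s\Gamma$. Take the hyperplanes $(b-Gr)_l=q\theta$ for all rows $l$ and all integers $\theta$ in the interval of $l$. There are $\O_*(n\Gamma)$ of them, and points of $R_q$ in a common face have the same carry. We search each face for a point of $R_q$ with Kannan's algorithm and record its carry.
\end{claimproof}

Let $S_1,\dots,S_h$ be the components in the order of Lemma~\ref{lem:layers}, preceded by the set $\{1\}$ if the scale $1$ occurs. Then $h\le n$ and $|S_j|\le w$. Put $q_0=1$ and $q_j=\lcm S_j$. Every $\sigma\in S_j$ satisfies $q_{j-1}\mid\sigma\mid q_j$, and $q_h=a$. Let $I_j$ be the set of bricks whose scale lies in $S_1\cup\dots\cup S_j$.

For $0\le j\le h$, $\kappa\in\mathcal K_{q_j}$, and $(H,Y)\in\Z^s\times\Z^m$, define
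\begin{equation}\label{eq:V}
\begin{aligned}
 V_j(\kappa,H,Y)=\min\Bigl\{c_0^\top u_0+\sum_{i\in I_j}c_i^\top u_i\Bigm|{}& u_0=q_jH+r,\ r\in R_{q_j},\ \car_{q_j}(r)=\kappa,\\
 &Au_0+\sum_{i\in I_j}B_iu_i+q_jY\le b_0,\\
 &\text{\eqref{eq:brick} holds for all }i\in I_j\Bigr\}.
\end{aligned}
\end{equation}
The feasible set in~\eqref{eq:V} is finite. The optimum of our ILP is
\begin{equation}\label{eq:opt}
 \min\{V_h(\kappa,H,0)\mid\kappa\in\mathcal K_a,\ H\in\Z_{\ge0}^s\}.
\end{equation}

\begin{claim}\label{cl:affine}
For $j\in[h]$ and $\kappa\in\mathcal K_{q_j}$, we can compute $\O_*(n^{4s+5m})$ short regions that cover all points where $V_j(\kappa,\cdot)$ is finite. On each of them, $V_j(\kappa,\cdot)$ is either identically $\infty$ or affine with a known short slope. This takes time $\O_*(n^{4s+5m}(nL)^{\O(1)})$.
\end{claim}

\begin{claimproof}
Let $q=q_j$. Let $W$ be the $n$-fold matrix with the blocks $B_i,D_i$ for $i\in I_j$, and let $c$ collect the costs of these bricks. Because of the upper bounds, $W$ satisfies the hypothesis of Lemma~\ref{lem:slopes}. In the following formulas, $b$, $G$, and $\kappa$ are restricted to the rows of $W$.

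For $i\in I_j$, write $u_i=\bar u_i+qz_i$ with $\bar u_i\in\{0,\dots,q-1\}^t$ and $z_i$ integral. As $a_i$ divides $q$, we have $u_i\in a_i\Z^t_{\ge0}$ if and only if $\bar u_i\in a_i\Z^t$ and $z_i\ge0$. For fixed $r$ and $\bar u$, the inequalities in~\eqref{eq:V} are equivalent to
\[
 Wz\le\Bigl\lfloor\frac{b-Gr-W\bar u}{q}\Bigr\rfloor-GH-\binom Y0 .
\]
The entries of $W\bar u/q$ are at most $nt\Delta$ in absolute value, and $\car_q(r)=\kappa$. So the rounded vector differs from $\kappa$ by at most $nt\Delta$ in each entry. The right-hand side therefore equals $\beta(H,Y)-e(r,\bar u)$, where
\[
 \beta(H,Y)=\kappa+nt\Delta\one-GH-\binom Y0
\]
and $e(r,\bar u)$ is an integer vector with entries between $0$ and $\rho=2nt\Delta$. Consequently,
\[
 V_j(\kappa,H,Y)=qc_0^\top H+\min_{r,\bar u}\Bigl(c_0^\top r+c^\top\bar u+q\,\varphi\bigl(\beta(H,Y)-e(r,\bar u)\bigr)\Bigr).
\]
The minimum ranges over a finite set that does not depend on $(H,Y)$. Apply Lemma~\ref{lem:slopes} with $k=s+m$. This gives $\O_*(n^{m+4k})=\O_*(n^{4s+5m})$ regions, which by~(i) cover all points of finite value. By~(ii), each term of the minimum is, on a region $\Omega$, either identically $\infty$ or affine with slope $q\xi_\Omega$. The claim follows, with slope $q\xi_\Omega+q(c_0,0)$.
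\end{claimproof}

A \emph{table} for level $j$ is a list $\mathcal T_j$ of triples $(\kappa,\Omega,f)$, consisting of a carry $\kappa\in\mathcal K_{q_j}$, a short region $\Omega$, and a short affine function $f$, with two properties:
\begin{itemize}
 \item $V_j(\kappa,p)=f(p)$ for every triple and every $p\in\Omega$;
 \item whenever $V_j(\kappa,p)<\infty$, some triple $(\kappa,\Omega,f)$ has $p\in\Omega$.
\end{itemize}
For level $0$ one triple suffices: $\kappa=b$, $\Omega=\{(H,Y):AH+Y\le b_0\}$, and $f(H,Y)=c_0^\top H$.

\begin{claim}\label{cl:evaluate}
Given $\mathcal T_{j-1}$ and a short argument $(\kappa',H',Y')$, we can compute $V_j(\kappa',H',Y')$ by solving $\O_*(|\mathcal T_{j-1}|\cdot(n\Gamma)^{ws})$ ILPs, each in time $\O_*((nL)^{\O(1)})$.
\end{claim}

\begin{claimproof}
Let $q=q_{j-1}$, $q'=q_j$, $\Sigma=S_j\cup\{q'\}$, and $I=I_j\setminus I_{j-1}$. We guess a triple $(\kappa,\Omega,f)\in\mathcal T_{j-1}$ and a carry $\kappa^\sigma\in\mathcal K_\sigma$ for each of the at most $w$ numbers $\sigma\in\Sigma\setminus\{q'\}$. We set $\kappa^{q'}=\kappa'$. For each guess, we solve the following program in the integer vectors $H,Y,H^\sigma,\delta^\sigma,Y^\sigma$, and $x_i$:
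\begin{align}
 \text{minimize}\quad& f(H,Y)+\sum_{i\in I}a_ic_i^\top x_i \tag{T}\label{ilp:T}\\
 \text{subject to}\quad&(H,Y)\in\Omega,\quad H^{q'}=H',\notag\\
 &H=\tfrac\sigma qH^\sigma+\delta^\sigma,\quad\delta^\sigma\in R_{\sigma/q},&&\sigma\in\Sigma,\label{eq:T1}\\
 &0\le\kappa-G\delta^\sigma-\tfrac\sigma q\kappa^\sigma\le\bigl(\tfrac\sigma q-1\bigr)\one,&&\sigma\in\Sigma,\label{eq:T2}\\
 &C_iH^{a_i}+D_ix_i\le(\kappa^{a_i})_i,\quad x_i\ge0,&&i\in I,\label{eq:T3}\\
 &Y^\sigma=\sum_{i:\,a_i=\sigma}B_ix_i,&&\sigma\in S_j,\label{eq:T4}\\
 &Y=\tfrac{q'}qY'+\sum_{\sigma\in S_j}\tfrac\sigma qY^\sigma.\label{eq:T5}
\end{align}
We show that the smallest optimum over all guesses is $V_j(\kappa',H',Y')$.

Suppose that $u_0=qH+r$ with $r\in R_q$ and $\car_q(r)=\kappa$, and that $u_i=a_ix_i$ for $i\in I$. The constraints then have the following meaning.
\begin{itemize}
 \item Constraint~\eqref{eq:T1} says that $u_0=\sigma H^\sigma+r^\sigma$ with $r^\sigma=q\delta^\sigma+r\in R_\sigma$.
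 \item By~\eqref{eq:carry}, constraint~\eqref{eq:T2} then says that $\car_\sigma(r^\sigma)=\kappa^\sigma$.
 \item Given these two, constraint~\eqref{eq:T3} is equivalent to~\eqref{eq:brick}. Indeed, with $\sigma=a_i$, the inequality in~\eqref{eq:brick} reads $\sigma(C_iH^\sigma+D_ix_i)\le b_i-C_ir^\sigma$, and we may divide by $\sigma$ and round down.
 \item Constraints~\eqref{eq:T4} and~\eqref{eq:T5} say that $qY=q'Y'+\sum_{i\in I}B_iu_i$. Under this equation, the global inequalities in the definitions of $V_{j-1}(\kappa,H,Y)$ and $V_j(\kappa',H',Y')$ coincide.
\end{itemize}

Take a solution of~\eqref{ilp:T}. Since $(H,Y)\in\Omega$, the program defining $V_{j-1}(\kappa,H,Y)$ has a solution of cost $f(H,Y)$. Extend it by $u_i=a_ix_i$ for $i\in I$. By the four observations, the result is feasible for $V_j(\kappa',H',Y')$, and its cost is the objective value in~\eqref{ilp:T}.

Conversely, take a feasible solution for $V_j(\kappa',H',Y')$. The aligned coordinates of $u_0$ are multiples of $q'$. So for every divisor $\sigma$ of $q'$, the remainder of $u_0$ modulo $\sigma$ lies in $R_\sigma$. Dividing $u_0$ by $q$ and by each $\sigma\in\Sigma$ thus defines $H$, $H^\sigma$, $\delta^\sigma$, and carries $\kappa\in\mathcal K_q$, $\kappa^\sigma\in\mathcal K_\sigma$, with $H^{q'}=H'$ and $\kappa^{q'}=\kappa'$. Put $x_i=u_i/a_i$, and define $Y^\sigma$ and $Y$ by~\eqref{eq:T4} and~\eqref{eq:T5}. Then \eqref{eq:T1}--\eqref{eq:T5} hold, and dropping the bricks in $I$ leaves a feasible solution for $V_{j-1}(\kappa,H,Y)$. Hence some triple $(\kappa,\Omega,f)$ has $(H,Y)\in\Omega$, and $f(H,Y)$ is at most the cost of that solution. For this guess, the optimum of~\eqref{ilp:T} is at most the cost of the solution we started from.

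Finally, \eqref{ilp:T} is a short ordinary 4-block ILP. Its local variables are the $x_i$. All other variables, including those that describe $\Omega$, are global, and there are $\O(w(s+m))$ of them. The bricks are linked only by the at most $wm$ equations~\eqref{eq:T4}. The coefficients of the local variables in the constraints are bounded by $\Delta$. All constraints other than~\eqref{eq:T3} and~\eqref{eq:T4} involve only global variables. So Theorem~\ref{thm:fpt} applies after we clear the denominators of $f$.
\end{claimproof}

We now build $\mathcal T_j$ from $\mathcal T_{j-1}$. For every $\kappa\in\mathcal K_{q_j}$ and every nonempty region $\Omega$ from Claim~\ref{cl:affine}, we find a short point $p_\Omega\in\Omega$ and compute $V_j(\kappa,p_\Omega)$ with Claim~\ref{cl:evaluate}. If the value is $\infty$, we discard the region. Otherwise, the value and the known slope determine $f$.

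The numbers do not grow from level to level. The region, its slope, and $p_\Omega$ are computed without using earlier tables, and $V_j(\kappa,p_\Omega)$ is the optimum of the short ILP~\eqref{eq:V}. Hence $f$ is short, with a bound that does not depend on $j$.

To compute~\eqref{eq:opt}, we minimize $f$ over the points of $\Omega$ with $H\ge0$ and $Y=0$, for each triple in $\mathcal T_h$. To recover a solution, we apply Claim~\ref{cl:evaluate} to the best argument. This yields the bricks in $I_h\setminus I_{h-1}$ and an argument of $V_{h-1}$. We repeat this down to level $0$, where $H=u_0$. At level $j$ the argument has $H=\lfloor u_0/q_j\rfloor$ and $q_jY=\sum_{i\notin I_j}B_iu_i$. It is short, because $\lfloor u_0/a\rfloor$ is short and $u_i\le U\one$.

By Claims~\ref{cl:carries} and~\ref{cl:affine}, each level has at most $\tau=\O_*((n\Gamma)^sn^{4s+5m})$ pairs $(\kappa,\Omega)$. So we solve $\O_*(n\tau^2(n\Gamma)^{ws})$ programs~\eqref{ilp:T}, and the total running time is
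\[
 \O_*\bigl((n\Gamma)^{(w+2)s+\O(1)}\cdot n^{8s+10m}\cdot L^{\O(1)}\bigr).
\]
As $w\ge1$, and $\Gamma=1$ when $s=0$, this is within the stated bound.
\end{proof}

\section{Common Slopes of Perturbed Value Functions}\label{sec:slopes}

This section proves Lemma~\ref{lem:slopes}. Gomory~\cite{Gom} showed that an integer value function is linear plus periodic deep inside the cone of an optimal basis. We need a version that also holds near the boundaries of the cones, that is uniform in $e$, and that has few pieces. The proof has three steps.
\begin{itemize}
 \item We list polynomially many bases that between them solve the linear relaxation for every $p$. This uses the classical fact, also exploited in~\cite{CEHRW}, that a basic solution is locally basic in all but $m$ bricks.
 \item Following Cook et al.~\cite{CGST}, we show that each perturbed ILP has an optimum close to the optimum of the unperturbed relaxation.
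 \item We choose the regions so that moving within a region translates the fractional optimum by an integer vector and fixes all its small coordinates. The same translation then carries integer optima to integer optima.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
Add slack variables to obtain the matrix $\widehat W=(W\ I)$, which has $N=nt+nd+m$ columns and full row rank. Extend $c$ by zeros. The slack variables of brick $i$ join that brick, whose blocks become $\widehat B_i=(B_i\ 0)$ and $\widehat D_i=(D_i\ I)$. The $m$ slack variables of the global rows form a brick $0$ without local rows. Up to padding with zeros, $\widehat W$ is an $n$-fold matrix, so its circuits satisfy $\|g\|_1\le\gamma$ by Lemma~\ref{lem:circuits}.

Let $\mathrm{LP}(p)$ be the program $\min\{c^\top y\mid\widehat Wy=\beta(p),\ y\ge0\}$. Its feasible set is bounded by the hypothesis on $W$. For a basis $J$ of $\widehat W$, let $y_J(p)\in\R^N$ be the basic solution, which is an affine function of $p$. A basis is \emph{dual feasible} if its reduced costs are nonnegative. For such a basis, $y_J(p)$ is optimal whenever it is nonnegative.

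\begin{claim}\label{cl:bases}
We can list $\O_{dkmt}(n^{m+k})$ dual feasible bases such that, whenever $\mathrm{LP}(p)$ is feasible, one of them satisfies $y_J(p)\ge0$.
\end{claim}

\begin{claimproof}
We first remove ties. Let $\varepsilon=1/(2\gamma)$ and $\tilde c=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$. For a circuit $g$, the sign of $\tilde c^\top g$ is that of the first nonzero integer in the sequence $c^\top g,g_1,\dots,g_N$. The reduced cost of a nonbasic column is a positive multiple of the cost of its fundamental circuit. So under $\tilde c$ all nonbasic reduced costs are nonzero, and a basis that is dual feasible for $\tilde c$ is dual feasible for $c$. We use $\tilde c$ in the rest of this claim.

Suppose that $\mathrm{LP}(p)$ is feasible, and let $J$ be a dual feasible basis with $y_J(p)\ge0$. Let $J_i$ be the set of its columns in brick $i$. Since $\widehat W_J$ is nonsingular, $|J_i|\ge d$ for all $i\in[n]$. Since $|J|=m+nd$, this inequality is strict for at most $m$ bricks. Call these bricks and brick $0$ \emph{special}. The \emph{core} of $J$ consists of the special bricks together with their basic columns. There are $\O_{dmt}(n^m)$ possible cores.

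Let $Z$ be the submatrix formed by the core columns, the global rows, and the rows of the special bricks. Then $\widehat W_J$ is block triangular, and its diagonal blocks are $Z$ and the square matrices $(\widehat D_i)_{J_i}$ of the non-special bricks. All of these are therefore nonsingular. The core columns vanish outside the rows of $Z$. Hence the core alone determines the dual multipliers of these rows, and in particular the multipliers $\lambda\in\Q^m$ of the global rows.

For a non-special brick $i$, let $\beta_i(p)$ be its part of $\beta(p)$ and consider
\begin{equation}\label{eq:local}
 \min\{(\tilde c_i-\widehat B_i^\top\lambda)^\top y_i\mid\widehat D_iy_i=\beta_i(p),\ y_i\ge0\}.
\end{equation}
The reduced costs of $J_i$ in~\eqref{eq:local} equal those of $J$ in the whole program, so they are positive on the nonbasic columns. Thus the $i$-th brick of $y_J(p)$ is the unique optimum of~\eqref{eq:local}.

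Now replace each non-special $J_i$ by any basis $J_i'$ of $\widehat D_i$ that is primal and dual feasible for~\eqref{eq:local}. The result $J'$ is a basis with the same core, so it has the same multipliers on the rows of $Z$. Its reduced costs are unchanged in the special bricks and nonnegative in the others. Hence $J'$ is dual feasible. By the uniqueness of the optimum of~\eqref{eq:local}, the vector $y_J(p)$ is supported on $J'$, and so $y_{J'}(p)=y_J(p)\ge0$.

Whether a basis $E$ of $\widehat D_i$ is dual feasible for~\eqref{eq:local} depends only on $\lambda$. Whether it is primal feasible depends only on the face that contains $p$ in the arrangement of the $\O_{dt}(n)$ hyperplanes
\[
 \bigl((\widehat D_i)_E^{-1}\beta_i(p)\bigr)_l=0,\qquad i\in[n],\ E\text{ a basis of }\widehat D_i,\ l\in[d].
\]
So we go through all pairs of a face and a possible core whose matrix $Z$ is square and nonsingular. For each pair we compute $\lambda$, choose bases $J_i'$ if they exist, and keep the resulting basis if it is dual feasible. By the above, the pair formed by the face of $p$ and the core of $J$ produces a suitable basis.
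\end{claimproof}

Fix $e\in\{0,\dots,\rho\}^{m+nd}$. Let $\underline z\in\Z^N$ be equal to $e$ on the slack variables and zero elsewhere. For $p\in\Z^k$, we have
\begin{equation}\label{eq:perturbed}
 \varphi(\beta(p)-e)=\min\{c^\top z\mid\widehat Wz=\beta(p),\ z\ge\underline z,\ z\in\Z^N\}.
\end{equation}
Put $\eta=N\gamma(\rho+1)$. This number does not depend on $e$.

\begin{claim}\label{cl:proximity}
If $y$ is optimal for $\mathrm{LP}(p)$ and~\eqref{eq:perturbed} is feasible, then~\eqref{eq:perturbed} has an optimal solution $z$ with $\|z-y\|_\infty\le\eta$.
\end{claim}

\begin{claimproof}
Choose an optimal $z$ that minimizes $\|z-y\|_1$. Write $z-y=\sum_g\mu_gg$ as a positive combination of at most $N$ conforming circuits. It suffices to show that all $\mu_g$ are less than $\rho+1$.

Suppose that $\mu_g\ge\rho+1$. Each coordinate of $y+g$ lies between those of $y$ and $z$. So $y+g$ is feasible for $\mathrm{LP}(p)$, and $c^\top g\ge0$. If $g_l\le0$, then $z_l-g_l\ge z_l\ge\underline z_l$. If $g_l\ge1$, then
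\[
 z_l-g_l\ge y_l+(\mu_g-1)g_l\ge\rho\ge\underline z_l.
\]
Hence $z-g$ is optimal for~\eqref{eq:perturbed} and strictly closer to $y$, a contradiction.
\end{claimproof}

Let $M=\gamma!$. Then $M\widehat W_J^{-1}$ is integral for every basis $J$. Indeed, every unit vector is a column of $\widehat W$. If that column is not in $J$, its fundamental circuit expresses it in the basis $J$ with a common denominator of at most $\gamma$.

We can now define the regions. For each basis $J$ from Claim~\ref{cl:bases}, take the arrangement of the hyperplanes
\[
 y_J(p)_l=\theta,\qquad l\in[N],\ \theta\in\{0,1,\dots,\eta+\rho\}.
\]
On each face $F$, the condition $y_J(p)\ge0$ holds everywhere or nowhere. For each face on which it holds and each $v\in\{0,\dots,M-1\}^k$, we output the region $\Omega=(v+M\Z^k)\cap F$. Its slope $\xi_\Omega$ is the gradient of $p\mapsto c^\top y_J(p)$. Each arrangement has $\O_{dmt\Delta}(n^2\rho)$ hyperplanes. The number of regions is thus $\O_{dkmt\Delta}(n^{m+k}(n^2\rho)^k)$, and the bounds on the running time and the encoding lengths follow from the construction.

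If~\eqref{eq:perturbed} is feasible, then so is $\mathrm{LP}(p)$. Together with Claim~\ref{cl:bases}, this proves~(i).

For~(ii), let $p,p'\in\Omega$, and put $y=y_J(p)$ and $y'=y_J(p')$. These are optimal for $\mathrm{LP}(p)$ and $\mathrm{LP}(p')$. The difference $y'-y$ is integral, since $p'-p\in M\Z^k$ and $\beta$ has integral coefficients. As $p$ and $p'$ lie in one face, each coordinate $l$ satisfies $y_l,y_l'>\eta+\rho$ or $|y'_l-y_l|<1$. In the second case, integrality gives $y'_l=y_l$.

Assume that $\varphi(\beta(p)-e)<\infty$, and take $z$ from Claim~\ref{cl:proximity}. The vector $z'=z+y'-y$ is integral and satisfies $\widehat Wz'=\beta(p')$. In a coordinate with $y'_l=y_l$, we have $z'_l=z_l\ge\underline z_l$. In any other coordinate, $z'_l\ge y'_l-\eta>\rho\ge\underline z_l$. So $z'$ is feasible for~\eqref{eq:perturbed} at $p'$, and
\[
 \varphi(\beta(p')-e)\le c^\top z'=\varphi(\beta(p)-e)+\xi_\Omega^\top(p'-p).
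\]
The inequality between the outer terms is trivial if $\varphi(\beta(p)-e)=\infty$. Exchanging $p$ and $p'$ gives equality.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section proves Theorems~\ref{thm:dichotomy} and~\ref{thm:clique}. Most of the reductions use the fuzzy congruences of~\cite{DJK}. Let $X$ be a global variable or a sum of two global variables. Let $[\theta_1,\theta_2]$ be an interval of integers properly contained in $\{0,\dots,\sigma-1\}$. Since $X\ge0$, the system
\[
 \theta_2+1-2\sigma\le X-\sigma y\le\theta_1-1-\sigma,\qquad y\in\Z_{\ge0}
\]
is solvable if and only if $X\bmod\sigma\notin[\theta_1,\theta_2]$. It is a brick of scale $\sigma$ with $d=2$ and $t=\Delta=\Gamma=1$. With at most $\nu+1$ such bricks, we can restrict $X\bmod\sigma$ to any nonempty union of $\nu$ intervals. An upper bound on $X$ is a brick of scale $1$ with $D_i=0$, which does not change the conflict graph.

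\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Part~(a) follows from Theorem~\ref{thm:main}. For~(b), recall that for every $\nu$, each sufficiently large connected graph has an induced complete graph, star, or path on $\nu$ vertices~\cite[Proposition~9.4.1]{Die}. So $\mathcal G$ contains all complete graphs, all stars, or all paths. In each case we give a reduction with one global variable $x$.

\emph{Complete graphs.} We encode 3-coloring with the Chinese remainder theorem, in the manner of~\cite{SM}. Give the vertices $v$ of the input graph distinct odd primes $p_v$ of polynomial size. Let the color of $v$ be $(x\bmod p_v)\bmod3$. Every coloring arises from some $x\ge0$. For each edge $uv$, forbid the polynomially many residues of $x$ modulo $p_up_v$ that give $u$ and $v$ the same color. The ILP is feasible if and only if the graph is 3-colorable. No scale $p_up_v$ divides another, so the conflict graph is complete.

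For the other two cases, take a subset sum instance with positive weights $\omega_1,\dots,\omega_k$, where $k\ge2$, and a target $0\le T\le\sum_j\omega_j$. Put $K=1+\omega_k\sum_j\omega_j$.

\emph{Stars.} Let $\alpha=\sum_{j\in[k]}\omega_jK^{k-j}$. Then $\alpha>1$ and $\gcd(\alpha,K)=\gcd(\omega_k,K)=1$. The conditions
\[
 x\bmod\alpha=0,\qquad x\bmod\alpha K^j<2\alpha K^{j-1}\quad(j\in[k-1]),\qquad x<2\alpha K^{k-1}
\]
say exactly that $x=\alpha\sum_{l\in[k]}\epsilon_lK^{l-1}$ for some $\epsilon\in\{0,1\}^k$. In that case
\[
 x=\sum_{j,l\in[k]}\omega_j\epsilon_lK^{k-1+l-j}.
\]
Each power of $K$ has a total coefficient of at most $\sum_j\omega_j<K$. So the base-$K$ digit of $x$ at $K^{k-1}$ is $\sum_j\omega_j\epsilon_j$. We require this digit to be $T$, which restricts $x\bmod K^k$ to one interval. The ILP is then feasible if and only if the subset sum instance is. The scales $\alpha,\alpha K,\dots,\alpha K^{k-1}$ form a divisibility chain, and none of them divides or is divided by $K^k$. So the conflict graph is a star.

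\emph{Paths.} Let $p_j=K+j$ and $P_j=p_1\cdots p_j$, with $P_0=1$. We require $x<P_k$ and consider the mixed-radix digits $\delta_j=\lfloor x/P_{j-1}\rfloor\bmod p_j$. Note that $\delta_{k+1}=0$. The scales are $\sigma_0=p_1$ and $\sigma_j=P_{j-1}p_{j+1}$ for $j\in[k]$. Since $p_j\equiv-1\pmod{p_{j+1}}$, we have, for $j\in[k]$,
\[
 \Bigl\lfloor\frac{x\bmod\sigma_j}{P_{j-1}}\Bigr\rfloor\equiv\Bigl\lfloor\frac x{P_{j-1}}\Bigr\rfloor\equiv\delta_j+p_j\delta_{j+1}\equiv\delta_j-\delta_{j+1}\pmod{p_{j+1}}.
\]
By restricting $x\bmod\sigma_j$ to two intervals, we can thus require that $\delta_j\equiv\delta_{j+1}+\epsilon_j\omega_j\pmod{p_{j+1}}$ for some $\epsilon_j\in\{0,1\}$. We also require $x\bmod\sigma_0=T$, that is, $\delta_1=T$.

All subset sums are less than $K$, and $\delta_j<p_{j+1}$. So downward induction shows that a feasible $x$ has $\delta_j=\sum_{l\ge j}\epsilon_l\omega_l$ for all $j$, and $\epsilon$ solves the subset sum instance. Conversely, the suffix sums of a solution are the digits of a feasible $x$.

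For $l\ge j+2$ we have $\sigma_j\mid P_{j+1}\mid\sigma_l$. The ratios of consecutive scales are $\sigma_1/\sigma_0=1+1/p_1$ and $\sigma_{j+1}/\sigma_j=p_{j+1}-1/p_{j+1}$ for $j\ge1$. They exceed $1$ and are not integers. So the conflict graph is the path $\sigma_0,\sigma_1,\dots,\sigma_k$.
\end{proof}

Two further restrictions in Theorem~\ref{thm:main} cannot be dropped unless $\mathrm P=\mathrm{NP}$. First, the dependence on $\Gamma$ cannot be polynomial in $\log\Gamma$. In the reduction for stars, add a second global variable $y$ with $x=\alpha y$, and replace the conditions that involve $\alpha$ by $y\bmod K^j<2K^{j-1}$ for $j\in[k-1]$ and $y<2K^{k-1}$. All scales are then powers of $K$, so $w=1$. Second, the columns of a brick must share one scale. As in~\cite{CCZ}, the constraints $x_{i1}+x_{i2}+Kx_{i3}=K$, $x_{i1}\le\omega_i$, and $x_{i2}\le K-\omega_i$ force $x_{i1}\in\{0,\omega_i\}$. One global equation then expresses subset sum.

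\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Let $k\ge2$, and let the input graph have vertices $0,\dots,\nu-1$ and at least one edge. Put
\[
 Z^+=\{2^u+2^v:uv\text{ is an edge}\},\qquad Z^-=\{2^u-2^v:0\le u,v<\nu\}.
\]
The number $2^u+2^v$ determines the multiset $\{u,v\}$. So there is a $k$-clique if and only if there are $X_1,\dots,X_k\in\{2^0,\dots,2^{\nu-1}\}$ with $X_l+X_{l'}\in Z^+$ for all $l<l'$.

(a) Take $k$ global variables and $\sigma=2^{\nu+1}$. Restrict each variable modulo $\sigma$ to $\{2^0,\dots,2^{\nu-1}\}$, and each sum of two distinct variables modulo $\sigma$ to $Z^+$. A sum of two allowed remainders is less than $\sigma$. Hence the ILP is feasible if and only if a $k$-clique exists.

(b) For each $l\in[k]$ and each vertex $v$, take a brick of scale $2^v$ with two variables and the constraint $2^v(\epsilon_{lv}+\epsilon'_{lv})\le2^v$. Let $X_l$ abbreviate $\sum_v2^v\epsilon_{lv}$, and add the global equations
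\[
 X_l-\sum_v2^v\epsilon'_{lv}=1,\qquad l\in[k].
\]
They say that $X_l\ge1$ and that the binary expansions of $X_l$ and $X_l-1$ have no common one. This holds exactly when $X_l$ is a power of two. Give $\epsilon_{lv}$ the cost $-2(k-1)4^v$ and $\epsilon'_{lv}$ the cost $0$. These bricks then cost $-2(k-1)\sum_lX_l^2$ in total.

For a set $Z=\{\zeta_0<\dots<\zeta_\mu\}$ of integers, a \emph{$Z$-term} is an expression $z=\zeta_0+y_1+\dots+y_\mu$. Here each $y_j$ is a new variable in its own brick of scale $1$, with $0\le y_j\le\zeta_j-\zeta_{j-1}$. The term costs $\zeta_0^2+\sum_j(\zeta_j+\zeta_{j-1})y_j$. The unit costs increase with $j$, so the least cost of a value $z$ is given by the piecewise linear interpolation of the square function at the points of $Z$. This cost is at least $z^2$, with equality exactly for $z\in Z$.

For all $l<l'$, take a $Z^+$-term $z^+_{ll'}$ and a $Z^-$-term $z^-_{ll'}$. Add the global equations
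\begin{equation}\label{eq:balance}
 \sum_{l'>l}(z^+_{ll'}+z^-_{ll'})+\sum_{l'<l}(z^+_{l'l}-z^-_{l'l})=2(k-1)X_l,\qquad l\in[k].
\end{equation}
Expanding the squares and using~\eqref{eq:balance} for the cross terms gives
\begin{multline*}
 \sum_{l<l'}\Bigl((z^+_{ll'}-X_l-X_{l'})^2+(z^-_{ll'}-X_l+X_{l'})^2\Bigr)\\
 =\sum_{l<l'}\bigl((z^+_{ll'})^2+(z^-_{ll'})^2\bigr)-2(k-1)\sum_lX_l^2 .
\end{multline*}
The total cost is at least the right-hand side, so it is nonnegative. If it is zero, then $z^+_{ll'}=X_l+X_{l'}$ and $z^+_{ll'}\in Z^+$ for all $l<l'$, which gives a $k$-clique. Conversely, for a $k$-clique the values $z^\pm_{ll'}=X_l\pm X_{l'}$ satisfy~\eqref{eq:balance} and give total cost zero.

The constant part of the cost only shifts the optimum by a known amount. There are $2k$ global equations, that is, $m=4k$ inequalities. After dividing the columns of each brick by its scale, all entries are at most $2k$ in absolute value.
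\end{proof}

\section{Future Directions}

We have shown that the local coefficients of a 4-block ILP need not be small for the program to be solvable in polynomial time. It is enough that they are small up to one scale per brick, that the conflict graph of the scales has small components, and that each global column is aligned or polynomially bounded. Three questions are left open.

First, the algorithms of~\cite{JOW,KLL} minimize separable convex objectives, whereas Lemma~\ref{lem:slopes} relies on linearity. A strictly convex objective can give a value function with exponentially many affine pieces. We do not know whether Theorem~\ref{thm:main} extends even to separable convex quadratic objectives.

Second, the reduction in Theorem~\ref{thm:clique}(b) depends on the objective. It does not rule out an FPT algorithm for the feasibility of $n$-fold ILPs with harmonic scales.

Third, for $w\ge1$ our proof gives an exponent of $\O(ws+m+1)$. Theorem~\ref{thm:clique} accounts for the linear dependence on $s$ and on $m$. We have not shown that the product $ws$ is necessary.

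\end{document}
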